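\documentclass[12pt,oneside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=22mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\spp}{\mathsf{p}}
\DeclareMathOperator{\tr}{tr}

\title{Finding the number of zeros in the Boyle--Handelman theorem
is NEXP-hard for integer lists of bounded length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list of real numbers is called realizable when some entrywise nonnegative matrix has it as its spectrum. Boyle and Handelman determined which lists become realizable once enough zeros are appended. We show that there is an absolute constant $r$ such that it is NEXP-hard to decide, for a list of $r$ integers, whether a given number of zeros, written in binary, is enough. If the zeros are written out, the problem is complete for the existential theory of the reals. For infinitely many $n$, every description by polynomial inequalities of the real $r$-tuples realizable in order $n$ has total degree $n^{\Omega(n)}$. Finally, for each real algebraic number $\alpha$ there is an integer list with at most $r$ nonzero entries that is realizable over a subfield of $\R$ exactly when the subfield contains $\alpha$. This answers two rationality questions of Borobia and Canogar in the negative.
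\end{abstract}

\section{Introduction}

Throughout, $\F$ denotes a subfield of $\R$. A list $\Lambda=(\lambda_1,\ldots,\lambda_n)$ of real numbers is \emph{realizable over $\F$} if it is the spectrum of a nonnegative matrix of order $n$ with entries in $\F$. For $\F=\R$ we just say \emph{realizable}. To describe the realizable lists is the \emph{Real Nonnegative Inverse Eigenvalue Problem} ({\bf RNIEP}). We put
$$s_k(\Lambda)=\lambda_1^k+\cdots+\lambda_n^k,$$
and we write $\Lambda\cup\Gamma$ for the concatenation of two lists. If $\Lambda$ has at most $n$ entries, then $\Lambda^{(n)}$ is the list of length $n$ obtained by appending zeros.

Call $\Lambda$ \emph{admissible} if one entry is larger than the absolute values of all the others and $s_k(\Lambda)>0$ for all $k\ge1$. By the theorem of Boyle and Handelman~\cite{BH}, if $\Lambda$ is admissible then $\Lambda^{(n)}$ is realizable for all large $n$. What remains of the RNIEP for such a list is to find the least $n$. One might hope that this becomes manageable when the length of $\Lambda$ is fixed, since the unknown sets
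$$\Pi_{r,n}=\{\Lambda\in\R^r:\ \Lambda^{(n)}\text{ is realizable}\}$$
then lie in one space of fixed dimension. Our main result says that it does not.

\begin{theorem}\label{main}
There are absolute constants $r$ and $c>0$ with the following properties.
\begin{enumerate}[(i)]
\item Given an admissible list $\Lambda$ of $r$ integers and an integer $n$, all in binary, it is NEXP-hard to decide whether $\Lambda^{(n)}$ is realizable. In particular, and with no unproved hypothesis, this problem is not in NP and no polynomial-time algorithm computes the least such $n$.
\item For integer lists with at most $r$ nonzero entries, with all the zeros written out, realizability is $\ER$-complete.
\item For infinitely many $n$ the following holds. If $\Pi_{r,n}$ is defined by a Boolean combination of sign conditions on real polynomials $G_1,\ldots,G_s$, then $\sum_i\deg G_i\ge n^{cn}$.
\end{enumerate}
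\end{theorem}

Here NEXP is nondeterministic exponential time~\cite{AB}. The class $\ER$, which contains NP, consists of the problems that reduce in polynomial time to the solvability over $\R$ of a system of integer polynomial equations. Part (ii) comes from a statement that keeps track of the field.

\begin{theorem}\label{fields}
With the same $r$, there is a polynomial-time algorithm that takes polynomials $P_1,\ldots,P_s\in\Z[\xi_1,\ldots,\xi_\nu]$ and writes out an integer list with at most $r$ nonzero entries such that, for every $\F$, the list is realizable over $\F$ if and only if $P_1,\ldots,P_s$ have a common zero in $(\F\cap[-1,1])^\nu$.
\end{theorem}

The constant $r$ given by the proof is effective but very large.

\section{A review of related work}

\begin{description}
\item[Complexity.] Borobia and Canogar~\cite{BC} proved that the RNIEP is NP-hard by a reduction from the Partition Problem. Their lists have unboundedly many nonzero entries. They left open whether the RNIEP for rational lists is in NP, and the same for Perfect's criterion~\cite{Pe}. They also asked whether a nonnegative matrix with rational eigenvalues, or with rational characteristic polynomial, always shares its spectrum with a rational nonnegative matrix. Their model was the rationality question for nonnegative factorizations, since answered negatively in~\cite{CK,Sh}. Recently Liu~\cite{Liu} proved $\ER$-completeness of the minimal positive realization problem of control theory. There a transfer function of unbounded degree is prescribed, and its poles need not be real.

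\item[Appending zeros.] Johnson~\cite{Jo} observed that zeros can help. The theorem of Boyle and Handelman holds over $\Q$ by work of Kim, Ormes and Roush~\cite{KOR}, so an admissible rational list with enough zeros has a rational realization. Laffey~\cite{La} gave an explicit sufficient number of zeros. Lower bounds come from the inequalities $s_k^j\le n^{j-1}s_{jk}$ of Johnson, Loewy and London~\cite{Jo,LL} and their refinements~\cite{TM}.

\item[Exact descriptions.] For each order the realizable lists form a semialgebraic set. The size of a description is discussed in~\cite{BrC}, and a criterion for order five is given in~\cite{VG}. See~\cite{JMPP} for a survey.
\end{description}

The proof has two parts. In Section~\ref{traces} we show that a \emph{fixed} number of traces can force a nonnegative matrix to contain a solution of an arbitrary system of equations. In Section~\ref{spectra} we impose these traces by means of a fixed number of rational eigenvalues.

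Several tools are borrowed. Polynomial matrices are used as in~\cite{KOR,BL}. Our rigidity arguments are equality cases of inequalities like those of~\cite{Jo,LL,TM}. Liu~\cite{Liu} also absorbs slack in long cycles and gathers several products in one coefficient by a choice of cycle lengths. Forcing variables to be equal by comparing two multisets is the permutation argument of~\cite{GWC}. Other sources are named where they are used.

\section{The Table Problem and the Pairing Problem}

We use two auxiliary decision problems. Each has a \emph{format}, which is fixed, and constants may depend on it. Numbers in an instance are written in binary.

\subsubsection*{The Table Problem}

A format consists of a number $d$ of columns, a degree bound, and pairs $(u_1,v_1),\ldots,(u_J,v_J)$, where $u_k$ and $v_k$ are tuples of column indices of equal length. An instance consists of an integer $m\ge1$, positive integers $H_1,\ldots,H_d$, and a polynomial $P\in\Q[x_1,\ldots,x_d]$ within the degree bound, together with a bound for its coefficients. A \emph{solution over $\F$} is a table of $m$ rows $p\in\F^d$ such that
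\begin{itemize}
\item every row satisfies $P(p)=0$ and $|p_c|\le H_c$ for all $c$;
\item for each $k$, the $m$ subtuples $p[u_k]$ and the $m$ subtuples $p[v_k]$ form the same multiset. We say that $u_k$ is \emph{compared} with $v_k$.
\end{itemize}
Using products and sums of squares, $P=0$ can express any fixed combination of equations by `and' and `or'.

\begin{example}\label{counter}
Let $S$ be a positive integer. Suppose that each row has entries $e,e'$ satisfying ``$e'=e+1$, or $e=S-1$ and $e'=0$'', and that a tuple beginning with $e$ is compared with a tuple beginning with $e'$. The comparison gives a permutation of the rows along which $e$ increases by $1$ or jumps from $S-1$ to $0$. Every cycle of the permutation must contain a jump. So along every cycle $e$ runs through $0,1,\ldots,S-1$ a whole number of times.
\end{example}

All our results will follow from the next theorem, which is proved in Sections~\ref{traces} and~\ref{spectra}.

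\begin{theorem}\label{reduction}
Fix a format. There are positive integers $r,c_1,c_2,D$ and a polynomial-time algorithm that maps an instance of the Table Problem to an admissible list $\Lambda\in\Q^r$ such that, with $N=c_1m+c_2\ge r$:
\begin{enumerate}[(a)]
\item for every $\F$, the instance has a solution over $\F$ if and only if $\Lambda^{(N)}$ is realizable over $\F$;
\item when $m$ and all the bounds are fixed, the entries of $\Lambda$ are polynomials of degree at most $D$ in the coefficients of $P$.
\end{enumerate}
\end{theorem}

\subsubsection*{The Pairing Problem}

A format consists of $d$, an even integer $g\ge4$ and a partition $I_1,\ldots,I_J$ of $\{1,\ldots,d\}$. An instance consists of an even integer $m$ and a rational polynomial $P$ of degree at most $g/2$, with a bound for its coefficients. A \emph{solution over $\F$} consists of zeros $x_1,\ldots,x_m\in(\F\cap[0,1])^d$ of $P$ and perfect matchings $\mu_1,\ldots,\mu_J$ of $\{1,\ldots,m\}$ such that
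$$x_{ic}+x_{jc}=1\qquad\text{whenever }\{i,j\}\in\mu_k\text{ and }c\in I_k.$$

\begin{lemma}\label{pairing}
The Table Problem in a fixed format reduces in polynomial time to the Pairing Problem in a fixed format. The reduction doubles $m$ and preserves solvability over every $\F$.
\end{lemma}

\begin{proof}
After an affine change of coordinates, we may take the points of the Pairing Problem in a cube with sides $[-1,1]$ and require matched blocks of coordinates to be opposite. Let $H=\max_c H_c$. For a row $p$ put $\bar p=(p_1/H_1,\ldots,p_d/H_d)$ and
\begin{align*}
p^+&=\big((1,\bar p),\ (1,p[u_1]/H),\ldots,(1,p[u_J]/H)\big),\\
p^-&=-\big((1,\bar p),\ (1,p[v_1]/H),\ldots,(1,p[v_J]/H)\big).
\end{align*}
The inner parentheses define the blocks. The points $p^\pm$ with $P(p)=0$ form the zero set of a polynomial of bounded degree, and they lie in the cube exactly when $|p_c|\le H_c$ for all $c$. Take $2m$ such points. A matching for the first block exists exactly when they are the points $p^+$ and $p^-$ for the rows of a table with $m$ rows. A matching for the block of $(u_k,v_k)$ then exists exactly when the $k$th comparison holds.
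\end{proof}

\section{From the Pairing Problem to finitely many traces}\label{traces}

\subsubsection*{Cycles}

We identify a matrix $C\ge0$ with the weighted digraph of its positive entries. A \emph{cycle} $\gamma$ is simple and directed, with length $|\gamma|$ and weight $w_\gamma$, the product of its entries. We write $\gamma\sim\gamma'$ if the two cycles share a vertex; this includes $\gamma=\gamma'$. Put
$$Z(t)=-\log\det(I-tC)=\sum_{k\ge1}Z_kt^k,\qquad Z_k=\frac{\tr C^k}{k}.$$
For a family $\mathcal F$ of cycles and indeterminates $u_\gamma$, let $D_{\mathcal F}$ be the sum of $\prod_{\gamma\in\mathcal I}(-u_\gamma)$ over all subfamilies $\mathcal I$ of pairwise disjoint cycles. If $\mathcal F$ contains all cycles, the substitution $u_\gamma=w_\gamma t^{|\gamma|}$ turns $D_{\mathcal F}$ into $\det(I-tC)$. The following fact is classical; see~\cite{SS}.

\begin{lemma}\label{heaps}
The power series $-\log D_{\mathcal F}$ has nonnegative coefficients. Hence any selection of its terms gives, after the substitution, a coefficientwise lower bound for $Z(t)$.
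\end{lemma}

\begin{proof}
Let $\gamma\in\mathcal F$, and let $\mathcal F'$ consist of the members of $\mathcal F$ disjoint from $\gamma$. Then
$$\frac{D_{\mathcal F-\gamma}}{D_{\mathcal F}}=\Big(1-u_\gamma\frac{D_{\mathcal F'}}{D_{\mathcal F-\gamma}}\Big)^{-1}.$$
The ratio on the right is a product of ratios like the one on the left, for smaller families. By induction, all these ratios and their logarithms have nonnegative coefficients. Now remove the cycles one at a time. For the last assertion, note that passing to a subfamily amounts to setting some $u_\gamma$ equal to zero.
\end{proof}

The quadratic part of $-\log D_{\mathcal F}$ is $\frac12\sum_{\gamma\sim\gamma'}u_\gamma u_{\gamma'}$, summed over ordered pairs. Therefore
\begin{equation}\label{quad}
2Z_{2k}\ge\sum_{\substack{\gamma\sim\gamma'\\|\gamma|=|\gamma'|=k}}w_\gamma w_{\gamma'},
\qquad
Z_{k+l}\ge\sum_{\substack{\gamma\sim\gamma'\\|\gamma|=k,\ |\gamma'|=l}}w_\gamma w_{\gamma'}\quad(k\ne l).
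\end{equation}

\subsubsection*{Letters and lengths}

Fix a format of the Pairing Problem. We introduce commuting indeterminates, called \emph{letters}; a \emph{word} is a monomial in them. First take a marker $\se$, \emph{variable letters} $\sx_0,\ldots,\sx_d$ and \emph{link letters} $\spp_1,\ldots,\spp_J$. Let $\mathcal T_1$ be the set of words of degree $2$ in the variable letters. Let $\mathcal T_2$ consist of the words of degree $g$ in the variable letters and the words $\spp_k^2\sx_c^2\se^{g-4}$ with $c\in I_k$. For each $\alpha\in\mathcal T_1\cup\mathcal T_2$ take two more letters $\sy_\alpha,\sz_\alpha$.

The letters $\se,\sy_\alpha,\sz_\alpha$ are called \emph{constant}. Constant and variable letters together are the \emph{site letters}. The words $\alpha\sy_\alpha\sz_\alpha$ are the \emph{test words}, and the \emph{control words} are
$$\sa,\ \se\sa\ \ (\sa\text{ a site letter}),\qquad \sa^2\ \ (\sa\text{ a constant letter}),\qquad \spp_k,\ \spp_k^2,\ \se\spp_k^2,\ \spp_k^4.$$
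We give each letter a length $|\sa|$ and extend it additively to words.

\begin{lemma}\label{lengths}
The lengths can be chosen to be multiples of $12$ in $(0.9L,L]$, where $L=|\se|$, so that
\begin{enumerate}[(a)]
\item no other word has the same length as a given control word;
\item for $s=1,2$ there is a number $L_s$ such that the words of length $L_s$ are exactly the $\alpha\sy_\alpha\sz_\alpha$ with $\alpha\in\mathcal T_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first assign integer vectors $v(\sa)$, again additively. Let $v(\se)=0$, let the $v(\sx_c)$, $v(\spp_k)$, $v(\sy_\alpha)$ be distinct unit vectors, and let $E_1,E_2$ be two further unit vectors. For $\alpha\in\mathcal T_s$ put $v(\sz_\alpha)=E_s-v(\alpha\sy_\alpha)$.

The $E$-coordinates of a word count its $\sz$-letters, and a word without $\sz$-letters is determined by its vector and degree. Also, $\sz_\alpha$ is the only letter with a negative $\sy_\alpha$-coordinate. It follows that each control word is determined by its vector and degree. A word with vector $E_s$ contains exactly one $\sz$-letter $\sz_\alpha$, with $\alpha\in\mathcal T_s$, and the rest of it has vector $v(\alpha\sy_\alpha)$. If its degree is $\deg\alpha+2$, it is the test word of $\alpha$.

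Define a linear form $\varphi$ by sending the $i$th unit vector to $12b^i$, with $E_1,E_2$ last. For a large integer $b$ it is positive on all $v(\sa)\ne0$ and injective on the vectors of words of degree at most $g+2$. Take a multiple $L$ of $12$ larger than $10(g+3)\max_\sa\varphi(v(\sa))$, and put $|\sa|=L-\varphi(v(\sa))$. A word of degree $j\le g+3$ has length in $(jL-L/10,\,jL]$. So two words of the same length, at most $(g+2)L$, have the same degree and the same vector.
\end{proof}

\subsubsection*{The prescribed traces}

\begin{theorem}\label{sometraces}
Fix a format of the Pairing Problem. There are constants $L,\Delta$ and a finite set $T$ of positive integers, closed under taking divisors, with the following property. From an instance one can compute in polynomial time a bound $H$ and rationals $a_k\ge0$ $(k\in T)$, zero unless $12\mid k$, such that for every $\F$:
\begin{enumerate}[(a)]
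\item if a nonnegative matrix $C$ over $\F$ of order $mL$ has $\tr C^k=a_k$ for all $k\in T$, then the instance has a solution over $\F$;
\item if the instance has a solution over $\F$, then there is such a matrix with entries at most $H$, with at most $\Delta$ nonzero entries in each row and column, and with all cycle lengths divisible by $12$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The construction.} Homogenize $P^2-\sum_{c=1}^dx_c^2$ to degree $g$ using $\bar x=(x_0+\cdots+x_d)/d$, and add $\kappa\bar x^g$. For a suitable integer $\kappa$, computed from the bound on the coefficients of $P$, we obtain a form $Q$ of degree $g$ in which every monomial has a positive coefficient, and
$$Q=P^2-\sum_{c=1}^dx_c^2+\kappa\qquad\text{when }x_0+\cdots+x_d=d.$$

Each constant letter $\sa$ will have a value $\eta_\sa$, with $\eta_\se=\eta_{\sz_\alpha}=1$. Given numbers $x_{ic}$ $(1\le i\le m,\ 0\le c\le d)$ and perfect matchings $\mu_k$, put
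$$f_i=\sum_{\sa\text{ constant}}\eta_\sa\sa+\sum_{c=0}^dx_{ic}\sx_c,\qquad
Y=-\sum_i\log(1-f_i)+\sum_k\sum_{\{i,j\}\in\mu_k}\frac{\spp_k^2}{(1-f_i)(1-f_j)}.$$
The coefficient of $\alpha\sy_\alpha\sz_\alpha$ in $Y$ is a fixed positive rational multiple of $\eta_{\sy_\alpha}M_\alpha$. Here $M_\alpha=\sum_i\alpha(x_i)$ if $\alpha$ is a word in the variable letters, and
$$M_\alpha=\sum_{\{i,j\}\in\mu_k}(x_{ic}^2+x_{ic}x_{jc}+x_{jc}^2)\qquad\text{if }\alpha=\spp_k^2\sx_c^2\se^{g-4}.$$
Let $Y(t)$ be the result of substituting $t^{|\sa|}$ for each letter $\sa$. By Lemma~\ref{lengths}(b), we can choose positive rationals $\eta_{\sy_\alpha}$, depending only on $Q$, so that the coefficients of $t^{L_1}$ and $t^{L_2}$ in $Y(t)$ are
$$Y_1=\sum_i(x_{i0}+\cdots+x_{id})^2,\qquad
Y_2=\sum_iQ(x_i)+2\sum_k\sum_{c\in I_k}\sum_{\{i,j\}\in\mu_k}(x_{ic}^2+x_{ic}x_{jc}+x_{jc}^2).$$
If $x_{i0}+\cdots+x_{id}=d$ for all $i$, and $\sum_ix_{ic}=m/2$ for all $c\ge1$, then expanding the squares gives
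\begin{equation}\label{sos}
Y_2=\Big(\kappa+\frac d2\Big)m+\sum_iP(x_i)^2+\sum_k\sum_{c\in I_k}\sum_{\{i,j\}\in\mu_k}(x_{ic}+x_{jc}-1)^2.
\end{equation}

Put $\eta_{\sx_0}=d/2$ and $\eta_{\sx_c}=1/2$ for $c\ge1$. Let $T$ consist of the positive integers up to $3L/2$ and all divisors of the lengths of control and test words. We prescribe $Z_l=a_l/l$ for $l\in T$ as follows:
$$\begin{array}{c|cccccccc}
l&|\sa|&|\se\sa|&|\sa^2|&|\spp_k^2|&|\se\spp_k^2|&|\spp_k^4|&L_1&L_2\\ \hline
Z_l&m\eta_\sa&m\eta_\sa&m\eta_\sa^2/2&m/2&m&m/4&md^2&(\kappa+d/2)m
\end{array}$$
In the first column $\sa$ is a site letter, in the second a site letter other than $\se$, and in the third a constant letter. For all other $l\in T$, including $l=|\spp_k|$, we prescribe $Z_l=0$.

\medskip
\emph{Proof of (b).} Given a solution, put $x_{i0}=d-\sum_{c\ge1}x_{ic}\ge0$. The matchings give $\sum_ix_{ic}=m\eta_{\sx_c}$ for all $c$. Let $U_k$ be the symmetric permutation matrix of $\mu_k$, and let
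$$\mathcal A=\operatorname{diag}(f_1,\ldots,f_m)+\sum_k\spp_kU_k.$$
Define $C$ on the vertices $(i,s)$, $1\le i\le m$, $1\le s\le L$. It has arcs $(i,s)\to(i,s+1)$ of weight $1$, and an arc $(i,|\sa|)\to(j,1)$ whose weight is the coefficient of $\sa$ in $\mathcal A_{ij}$. Eliminating the vertices with $s>1$ shows that $\det(I-tC)=\det(I-\mathcal A(t))$. Thus $Z(t)$ is obtained by substitution from $\sum_{j\ge1}\tr\mathcal A^j/j$.

In this series the control words have the prescribed coefficients, by inspection. A test word contains either no link letter or exactly $\spp_k^2$, so it has the same coefficient as in $Y$. By~\eqref{sos}, $Z_{L_1}$ and $Z_{L_2}$ are as prescribed. No other element of $T$ is the length of a word. Indeed, a word of length at most $3L/2$ is a letter, and a word having a control or test word as a proper power is a control word. The assertions about entries and cycle lengths are clear from the definition of $C$.

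\medskip
\emph{Proof of (a).} Every cycle of $C$ of length at most $3L/2$ has the length of a site letter, since the other traces in this range vanish. A closed walk splits into cycles, so a closed walk of length at most $L$ is a cycle. A closed walk of length $|\spp_k^2|$ is also a cycle. Otherwise it would split into two cycles with the lengths of site letters, against Lemma~\ref{lengths}(a). Hence, for $l=|\sa|$ and for $l=|\spp_k^2|$, the number $Z_l$ is the total weight of the cycles of length $l$.

\emph{Step 1: the sites.} Let $W_v$ be the total weight of the $L$-cycles through the vertex $v$. Then $\sum_vW_v=mL$, and there are $mL$ vertices. Summing over $L$-cycles and using~\eqref{quad},
$$m=2Z_{2L}\ge\sum_{\gamma\sim\gamma'}w_\gamma w_{\gamma'}\ge\sum_{\gamma,\gamma'}w_\gamma w_{\gamma'}\frac{|\gamma\cap\gamma'|}{L}=\frac1L\sum_vW_v^2\ge m.$$
So every $W_v$ is $1$, and two $L$-cycles that meet have the same vertices. The vertex set is therefore partitioned into $m$ sets of size $L$, the \emph{sites}. Each site carries $L$-cycles of total weight $1$.

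\emph{Step 2: the other cycles.} For $l\ne L$, inequality~\eqref{quad} gives
$$Z_{L+l}\ge\sum_{|\gamma|=l}w_\gamma\cdot(\text{number of sites met by }\gamma).$$
For a site letter $\sa\ne\se$ we have $Z_{|\se\sa|}=Z_{|\sa|}$, so each cycle of length $|\sa|$ lies in one site. We call all cycles with the length of a site letter \emph{site cycles}. A cycle of length $|\spp_k^2|$, which we call a \emph{$k$-link}, meets at least two sites. Since $Z_{|\se\spp_k^2|}=2Z_{|\spp_k^2|}$, it meets exactly two.

A site cycle has more than $0.9L$ vertices and a link more than $1.8L$. Each therefore contains more than half of every site that it meets. So two such cycles meet if and only if they meet a common site.

\emph{Step 3: constants and matchings.} Let $x_{i,\sa}\in\F$ be the total weight of the cycles of length $|\sa|$ in site $i$. Then $\sum_ix_{i,\sa}=m\eta_\sa$. If $\sa$ is constant,~\eqref{quad} gives $\sum_ix_{i,\sa}^2\le m\eta_\sa^2$, so $x_{i,\sa}=\eta_\sa$ for all $i$. Write $x_{ic}$ for $x_{i,\sx_c}$.

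Next let $V_i$ be the total weight of the $k$-links that meet site $i$, so that $\sum_iV_i=m$. Two $k$-links share at most two sites. Summing over $k$-links,
$$\frac m2=2Z_{|\spp_k^4|}\ge\sum_{\gamma\sim\gamma'}w_\gamma w_{\gamma'}\ge\frac12\sum_iV_i^2\ge\frac m2.$$
So every $V_i$ is $1$, and two $k$-links that meet join the same two sites. The $k$-links thus define a perfect matching $\mu_k$, with total weight $1$ on each pair.

\emph{Step 4: the equations.} Let $\mathcal F$ be the family of site cycles and links. By Step~2, the terms of $D_{\mathcal F}$ with no link add up to $\prod_l(1-f_l(t))$. The terms whose only link is $\gamma$, joining $i$ and $j$, add up to $-w_\gamma t^{|\gamma|}\prod_{l\ne i,j}(1-f_l(t))$. Hence the terms of $-\log D_{\mathcal F}$ of degree at most one in the links add up to $Y(t)$. Lemma~\ref{heaps} gives
$$Y_1\le md^2,\qquad Y_2\le(\kappa+d/2)m.$$
Since $\sum_{i,c}x_{ic}=md$, the first inequality forces $x_{i0}+\cdots+x_{id}=d$ for every $i$. Then~\eqref{sos} applies, and all its squares vanish. As the $x_{ic}$ are nonnegative, we have a solution over $\F$.
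\end{proof}

\subsubsection*{The remaining traces}

The traces outside $T$ depend on the solution. We now make them constant, with the help of extra vertices that are of no use for the traces in $T$.

\begin{lemma}\label{reserve}
Let $T$ be a finite set closed under taking divisors. There is $K\equiv3\pmod4$, with $K>\max T$, and there are arbitrarily large constants $n_1$, with the following property. Let $n_0$, $H$ and rationals $a_k\ge0$ $(k\in T)$ be given, with $a_k=0$ unless $12\mid k$. From $n_0$ and $H$ one can compute in polynomial time integers $a_k\ge0$ for the other $k\le K$, zero unless $4\mid k$, such that:
\begin{enumerate}[(a)]
\item a nonnegative matrix $C$ of order $n_0+n_1$ with $\tr C^k=a_k$ for all $k\le K$ has a principal submatrix $C_0$ of order $n_0$ with $\tr C_0^k=a_k$ for all $k\in T$;
\item if $C_0\ge0$ is a matrix over $\F$ of order $n_0$, with entries at most $H$, cycle lengths divisible by $12$ and $\tr C_0^k=a_k$ for $k\in T$, then there is $C_1\ge0$ over $\F$ of order $n_1$ with $\tr(C_0\oplus C_1)^k=a_k$ for all $k\le K$. Its entries are at most $\max_ka_k$, and each row and column has at most two nonzero entries.
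\end{enumerate}
\end{lemma}

\begin{proof}
Take $q>\max T$ with $q\equiv4\pmod{12}$, and put $K=2q+3$. Let $\mathcal D$ be the set of positive multiples of $12$ outside $T$; it is closed under taking multiples. Put $\mathcal D'=(\mathcal D\cup(q+\mathcal D))\cap[1,2q]$. This set is disjoint from $T\cup\{q,2q\}$.

For $k\in\mathcal D'$ take two disjoint $q$-cycles with arcs of weight $1$. Join them by one arc in each direction, of weights $1$ and $z_k\ge0$, placed so that the only new cycle has length $k$. The resulting matrix $G_k$ satisfies
$$-\log\det(I-tG_k)=-2\log(1-t^q)+\sum_{j\ge1}\frac{z_k^jt^{jk}}{j(1-t^q)^{2j}}.$$
All exponents up to $K$ in the last sum belong to $\mathcal D'$. Let $C_1$ be the direct sum of the $G_k$ and any fixed number of further $q$-cycles with arcs of weight $1$, and let $n_1$ be its order. Put $a_q=a_{2q}=n_1$, and put $a_k=0$ outside $T\cup\mathcal D'\cup\{q,2q\}$.

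For $C_0$ as in (b), the traces of $C_0\oplus C_1$ are now correct outside $\mathcal D'$. For $k\in\mathcal D'$ the $k$th trace is
$$kz_k+\tr C_0^k+R_k,$$
where $R_k$ is a fixed polynomial with nonnegative rational coefficients in the $z_l$ with $l<k$. In increasing order of $k$, let $a_k$ be the least integer not below $(n_0H)^k+R_k((a_l)_{l<k})$. We can then solve successively for $z_k\in\F\cap[0,a_k]$. This proves (b).

For (a), we have $\sum_v(C^q)_{vv}=n_1$ and $\sum_v(C^q)_{vv}^2\le\tr C^{2q}=n_1$. By the Cauchy--Schwarz inequality, at least $n_1$ vertices have $(C^q)_{vv}>0$. Delete $n_1$ of them. If $k\in T$ and $12\mid k$, then $a_{q+k}=0$, so no closed walk of length $k$ meets a deleted vertex. For the other $k\in T$ there are no closed walks of length $k$ at all.
\end{proof}

\section{From traces to rational eigenvalues}\label{spectra}

We need two preliminary facts. The first is the finite difference construction of the easier Waring problem~\cite{Wr}. The second is a switching argument in the manner of Erd\H{o}s and Sachs~\cite{ES}.

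\begin{lemma}\label{waring}
For each odd $K$ there is a fixed list $\Gamma$ of polynomials in $\Q[\sigma_1,\sigma_3,\ldots,\sigma_K]$ such that $s_k(\Gamma)=\sigma_k$ for all odd $k\le K$.
\end{lemma}

\begin{proof}
For odd $k$ let $(u_1,\ldots,u_k)=(\sigma/k!,1,\ldots,1)$, and take the $2^k$ numbers $(-1)^{k-|S|}\sum_{i\in S}u_i$ with $S\subseteq\{1,\ldots,k\}$. For odd $j$, their $j$th power sum is the $k$th difference of $x^j$ with steps $u_i$. It is $0$ for $j<k$ and $\sigma$ for $j=k$. Append such lists for $k=1,3,\ldots,K$, each time correcting the $k$th power sum.
\end{proof}

\begin{lemma}\label{path}
Fix $K$ and a degree bound. To any graph within the degree bound and with sufficiently many vertices, one can add the edges of a Hamiltonian cycle so that no cycle of length at most $K$ contains an added edge. Two parallel edges count as a cycle of length $2$.
\end{lemma}

\begin{proof}
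Call a cycle \emph{bad} if it has length at most $K$ and contains an added edge. Choose the Hamiltonian cycle so that the numbers of bad cycles of lengths $2,3,\ldots,K$ are lexicographically least. Suppose that an added edge $ab$ is on a bad cycle. Degrees are bounded, so some added edge $cd$ is at distance more than $K$ from $ab$. Name its ends so that $a,b,c,d$ occur in this order on the Hamiltonian cycle, and replace $ab,cd$ by $ac,bd$. The added edges again form a Hamiltonian cycle.

By the distance condition, a new bad cycle consists of $ac$, $bd$, a path from $a$ to $b$ and a path from $c$ to $d$. It is longer than the old bad cycle formed by the first path and $ab$, which has been destroyed. So some bad cycle is destroyed, and all new ones are longer than the shortest destroyed one. This contradicts minimality.
\end{proof}

\begin{theorem}\label{transfer}
Fix $K\equiv3\pmod4$ and $\Delta$. There are constants $r\le n_*$ with the following property. Given integers $n\ge n_*$ and $H\ge1$ in binary, and rationals $a_1,\ldots,a_K\in[0,H]$ that are zero unless $4\mid k$, one can compute in polynomial time an admissible list $\Lambda\in\Q^r$ such that, with $N=n+K+3$ and for every $\F$:
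\begin{enumerate}[(a)]
\item if $\Lambda^{(N)}$ is realizable over $\F$, then some nonnegative matrix $C$ over $\F$ of order $n$ has $\tr C^k=a_k$ for all $k\le K$;
\item if there is such a matrix $C$ with entries at most $H$ and at most $\Delta$ nonzero entries in each row and column, then $\Lambda^{(N)}$ is realizable over $\F$.
\end{enumerate}
\end{theorem}

The list will have $K+3$ entries near $\pm1$, and its odd power sums up to $K$ will be those of $\delta(I+C)$ for a tiny $\delta$. The large entries force $K+3$ vertices to lie on heavy cycles of length two. Short odd closed walks must avoid these vertices, which leaves exactly $n$ vertices for $\delta(I+C)$.

\begin{proof}
\emph{A fixed real list.} Put $h=(K+3)/2$ and $\omega=1/(16h)$. For small rational $\epsilon>0$ write
$$(y-h^2\epsilon)\prod_{j=1}^{h-1}(y+j\epsilon)=y^h-\sum_{i=1}^hb_iy^{h-i}.$$
If $E_i$ are the elementary symmetric functions of $\epsilon,\ldots,(h-1)\epsilon$, then $b_i=h^2\epsilon E_{i-1}-E_i>0$, because $E_i\le E_1E_{i-1}$ and $E_1<h^2\epsilon$. Fix $\epsilon$, and then a rational $\beta>0$, so small that
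$$(x^2-1)^h-\sum_{i=1}^hb_i(x^2-1)^{h-i}-\beta x$$
has $2h$ simple real roots with absolute values in $(1-\omega,1+\omega)$. Let $\Lambda_0$ be the list of these roots. Then
\begin{equation}\label{p0}
p_0(t):=\prod_{\lambda\in\Lambda_0}(1-\lambda t)=(1-t^2)^h\Big(1-\sum_{i=1}^h\frac{b_it^{2i}}{(1-t^2)^i}-\frac{\beta t^{2h-1}}{(1-t^2)^h}\Big).
\end{equation}
The only odd term of $p_0$ has degree $K+2$, so $s_k(\Lambda_0)=0$ for odd $k\le K$.

We realize $\Lambda_0^{(N)}$ for any $N\ge2h$. Let $B_0$ be the matrix of the path $1\to2\to\cdots\to N$ together with the $h$ arcs
$$2\to1,\quad4\to3,\quad\ldots,\quad 2h-2\to2h-3,\quad N\to N-1,$$
all of weight $1$. Let $e_j$ be the unit vectors, and let $\nu(j)$ be the number of $2$-cycles that meet $\{1,\ldots,j\}$. Then $\det(I-tB_0)=(1-t^2)^h$ and
\begin{equation}\label{resolvent}
t\,e_1^T(I-tB_0)^{-1}e_j=\frac{t^j}{(1-t^2)^{\nu(j)}}.
\end{equation}
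For any matrix $B$ and vector $f$ we have
\begin{equation}\label{feedback}
\det\big(I-t(B+fe_1^T)\big)=\det(I-tB)\,\big(1-t\,e_1^T(I-tB)^{-1}f\big).
\end{equation}
Define $f^0$ as follows. For $j\le2h-2$, let $f^0_j=0$ if $j$ is odd and $f^0_j=b_{j/2}$ if $j$ is even. For $j\ge2h-1$, let $f^0_j=\beta$ if $j$ is odd and $f^0_j=b_h$ if $j$ is even. By~\eqref{p0}, \eqref{resolvent} and~\eqref{feedback}, the matrix $B_0+f^0e_1^T$ has spectrum $\Lambda_0^{(N)}$.

This matrix is irreducible and has cycles of lengths $2$ and $K+2$ through vertex $1$. Hence $\Lambda_0$ has a strictly dominant positive entry, and $s_k(\Lambda_0)>0$ for all $k>K$.

\medskip
\emph{The list $\Lambda$.} Put $a_0=n$ and $\tau_k=\sum_{j=0}^k\binom kja_j>0$. Let $G=NH$ and $\delta=G^{-c}$, where $c$ is a large integer depending only on $K$. The constants in $O(\cdot)$ below depend on $K$ but not on $c$.

Compute a rational list $\Lambda_1$ within $\delta^K$ of $\Lambda_0$. Then $s_k(\Lambda_1)=O(\delta^K)$ for odd $k\le K$. Apply Lemma~\ref{waring} with $\sigma_k=\tau_k-\delta^{-k}s_k(\Lambda_1)$. The entries of $\Gamma$ have absolute value at most $G^{O(1)}$. Put $\Lambda=\Lambda_1\cup\delta\Gamma$. Its length $r$ is a constant, and
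\begin{equation}\label{odd}
s_k(\Lambda)=\delta^k\tau_k\qquad(k\text{ odd},\ k\le K).
\end{equation}

The list $\Lambda$ is within $\delta G^{O(1)}$ of $\Lambda_0^{(r)}$. So, for large $c$, all its entries have absolute value below $1+\omega$, and $2h$ of them have absolute value above $1-\omega$. Strict dominance, together with positivity of all $s_k$ for $k>K$, is an open condition: dominance handles all large $k$ uniformly, and continuity handles the rest. With~\eqref{odd}, this shows that $\Lambda$ is admissible.

\medskip
\emph{Proof of (a).} Let $A\ge0$ realize $\Lambda^{(N)}$ over $\F$. Each $(A^2)_{vv}$ is at most the spectral radius of $A^2$, and so at most $(1+\omega)^2$. On the other hand,
$$\tr A^2\ge2h(1-\omega)^2\ge(2h-1)(1+\omega)^2+\tfrac12.$$
Hence there is a set $U$ of $2h$ vertices with $(A^2)_{vv}\ge1/(2N)$. Let $\delta M$ be the principal submatrix on the other $n$ vertices. Write
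$$\tr A^k=\delta^k(\tr M^k+\ell_k),$$
so that $\delta^k\ell_k\ge0$ is the weight of the closed walks of length $k$ that meet $U$. Rotating these walks to start in $U$ gives $\delta^k\ell_k\le k\sum_{v\in U}(A^k)_{vv}$. Since $(A^{k+2})_{vv}\ge(A^k)_{vv}/(2N)$ for $v\in U$, we get
\begin{equation}\label{leak}
\ell_{k+2}\ge\frac{\ell_k}{2Nk\delta^2}\ge K^2\ell_k\qquad(k\le K).
\end{equation}

By~\eqref{odd}, $\tr M^k+\ell_k=\tau_k$ for odd $k\le K$. Now $\tau_1=\tau_3=n$, and $x^3\ge3x-2$ for $x\ge0$, with equality only at $x=1$. Therefore
$$n\ge\sum_vM_{vv}^3+\ell_3\ge3(n-\ell_1)-2n+\ell_3.$$
By~\eqref{leak}, $\ell_1=\ell_3=0$ and all $M_{vv}=1$. So $C=M-I$ is nonnegative. Put $t_j=\tr C^j$. From $\tr M^3=n$ we get $t_1=t_2=t_3=0$.

Let $k\equiv1\pmod4$ with $5\le k\le K-2$, and suppose that $t_j=a_j$ for $j\le k-2$. Since $a_k=a_{k+1}=a_{k+2}=0$, the equations for $k$ and $k+2$ read
\begin{align*}
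k(t_{k-1}-a_{k-1})+t_k+\ell_k&=0,\\
\vartheta k(t_{k-1}-a_{k-1})+3\vartheta t_k+(k+2)t_{k+1}+t_{k+2}+\ell_{k+2}&=0,
\end{align*}
where $\vartheta=(k+1)(k+2)/6<K^2$. Subtract $\vartheta$ times the first from the second:
$$2\vartheta t_k+(k+2)t_{k+1}+t_{k+2}+(\ell_{k+2}-\vartheta\ell_k)=0.$$
By~\eqref{leak} all four terms are nonnegative, and the last vanishes only if $\ell_k=0$. So $t_k=t_{k+1}=t_{k+2}=\ell_k=0$, and then $t_{k-1}=a_{k-1}$. Induction proves (a).

\medskip
\emph{Proof of (b).} Apply Lemma~\ref{path} to the undirected graph of $C$, without loops, and number the vertices along the Hamiltonian cycle. If $S$ is the matrix with ones on the superdiagonal, then no closed walk of length at most $K$ in $S+\delta(I+C)$ uses an arc of $S$. Put
$$B=B_0+\big(0_{2h-2}\oplus\delta(I+C)\oplus0_2\big).$$
This matrix is block triangular, with $h$ diagonal blocks that are $2$-cycles and one block $S+\delta(I+C)$. Therefore
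\begin{equation}\label{oddB}
\tr B^k=\delta^k\tr(I+C)^k=\delta^k\tau_k=s_k(\Lambda)\qquad(k\text{ odd},\ k\le K).
\end{equation}

We seek a realization of the form $B+fe_1^T$. Let $p(t)=\prod_{\lambda\in\Lambda}(1-\lambda t)$. Let $\phi$ be the vector of the coefficients of $t,\ldots,t^N$ in $1-p(t)/\det(I-tB)$, and let $W$ be the matrix with rows $e_1^TB^{k-1}$, $k=1,\ldots,N$. If $Wf=\phi$, then~\eqref{feedback} shows that $\det(I-t(B+fe_1^T))$ and $p(t)$ agree modulo $t^{N+1}$, and so are equal. It suffices to show that $W$ is invertible and that $f=W^{-1}\phi$, which then has entries in $\F$, is nonnegative.

Define $W_0$ and $\phi^0$ in the same way from $B_0$ and $p_0$, so that $W_0f^0=\phi^0$. For vectors we use the maximum norm, and for matrices the induced norm. A walk in $B_0$ with given start and length is determined by how often it uses each backward arc. Hence $\|B_0^k\|\le X:=(N+1)^h$ for $k\le N$. Also $\|B-B_0\|\le\delta G$. Expanding the power gives
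$$\|B^k-B_0^k\|\le X\big((1+X\delta G)^k-1\big)\le\delta G^{O(1)}\qquad(k\le N).$$
In particular $\|W-W_0\|\le\delta G^{O(1)}$. The coefficients of $p-p_0$ are at most $\delta G^{O(1)}$ in absolute value, and
$$\frac1{\det(I-tB)}=\frac1{(1-t^2)^h}\exp\sum_{k\ge1}\frac{\tr B^k-\tr B_0^k}{k}\,t^k.$$
The sum of the absolute values of the coefficients is submultiplicative modulo $t^{N+1}$. It follows that $\|\phi-\phi^0\|\le\delta G^{O(1)}$.

Next, $e_{j+1}^T=e_j^TB_0$ unless $j$ is the second vertex of a $2$-cycle, in which case $e_{j+1}^T=e_{j-1}^T(B_0^2-I)$. So each $e_j^T$ has the form $e_1^TB_0^a(B_0^2-I)^b$, with $b\le h$ and $a+2b=j-1$. This shows that $W_0$ is invertible and $\|W_0^{-1}\|\le2^h$. For large $c$ we conclude that $W$ is invertible and $\|f-f^0\|\le\delta G^{O(1)}$. The positive entries of $f^0$ lie in a fixed finite set. Hence $f_j>0$, except possibly for odd $j\le K$.

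These remaining entries vanish. By~\eqref{oddB}, the logarithm of $p(t)/\det(I-tB)$ has no odd terms of degree at most $K$. The same is then true of
$$1-\frac{p(t)}{\det(I-tB)}=\sum_jf_j\,t\,e_1^T(I-tB)^{-1}e_j.$$
For $j\le K+1$ the series multiplying $f_j$ is still given by~\eqref{resolvent}, and for $j>K+1$ it is divisible by $t^{K+2}$. The least odd $j\le K$ with $f_j\ne0$ would therefore produce a nonzero term $f_jt^j$. So there is no such $j$, and $f\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reduction}]
Apply Lemma~\ref{pairing}, Theorem~\ref{sometraces}, Lemma~\ref{reserve} with $n_0=2mL$, and Theorem~\ref{transfer}, in this order. The format determines $T$, $K$ and $\Delta\ge2$, and hence $n_*$. Choose $n_1\ge n_*$. Then $N=2Lm+n_1+K+3$. The parts (a) and (b) of the last three results give the two directions of the equivalence.

The integer $\kappa$, the bounds passed from each step to the next, the traces added in Lemma~\ref{reserve}, the number $\delta$ and the list $\Lambda_1$ can all be computed from $m$ and the bounds of the instance alone. Everything else is obtained from the coefficients of $P$ by polynomial maps of bounded degree. This proves (b).
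\end{proof}

\section{NEXP-hardness and $\ER$-completeness of the RNIEP}

We apply Theorem~\ref{reduction} to two formats, and we let $r$ be the larger of the two resulting lengths. Shorter lists are padded with zeros, which is possible since $n_1$ may be enlarged. Multiplying a rational list by a common denominator does not affect admissibility or realizability over any $\F$.

\subsubsection*{\underline{The number of zeros}}

Gottesman and Irani~\cite{GI} proved the following. There is a fixed finite set of tiles, with fixed sets of allowed horizontal and vertical pairs and a distinguished tile, for which this problem is NEXP-complete: given $S$ in binary, decide whether the $S\times S$ square can be tiled with the distinguished tile in its four corners.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Number the tiles from $1$, starting with the distinguished one. Take $m=S^2$ and columns $i,j,w,i',w',j',w'',u$, all bounded by $S$ plus the number of tiles. Let $P=0$ say that $w$ is the number of a tile and that the following three conditions hold:
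\begin{itemize}
\item $i'=i+1$ and $(w,w')$ is allowed horizontally, or $i=S-1$ and $i'=0$;
\item $j'=j+1$ and $(w,w'')$ is allowed vertically, or $j=S-1$ and $j'=0$;
\item $w=1$, or $u\big(i^2(i-S+1)^2+j^2(j-S+1)^2\big)=1$.
\end{itemize}
Compare $(i,j,w)$ with $(i',j,w')$ and with $(i,j',w'')$. This is a fixed format.

A tiling gives a solution with one row for each cell, where $w'$ and $w''$ are the tiles of the next cells, taken cyclically. Conversely, take a solution. By Example~\ref{counter}, applied to both comparisons, every position $(i,j)\in\{0,\ldots,S-1\}^2$ occurs in a row. There are $S^2$ rows, so each occurs once. Then $w'$ and $w''$ are the tiles of the neighbouring cells, and the three conditions say that we have a tiling with the right corners.

Theorem~\ref{reduction} now gives NEXP-hardness. The last assertion follows from $\mathrm{NP}\ne\mathrm{NEXP}$, a consequence of the nondeterministic time hierarchy theorem~\cite{AB}.
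\end{proof}

\subsubsection*{\underline{Polynomial systems}}

A \emph{circuit} of size $m$ consists of a permutation $\pi$ of $\{0,\ldots,m-1\}$ and labels $\gamma_0,\ldots,\gamma_{m-1}\in\{0,1,2,3\}$. A solution over $\F$ is a vector $(z_e)\in(\F\cap[-1,1])^m$ such that $z_{\pi(e)}=z_e$ for all $e$ and, with indices modulo $m$, the tuple $(\gamma,z,z',z'')=(\gamma_e,z_e,z_{e+1},z_{e+2})$ satisfies
\begin{equation}\label{gate}
\gamma=0,\quad\text{or }(\gamma=1,\ 2z''=z+z'),\quad\text{or }(\gamma=2,\ z''=zz'),\quad\text{or }(\gamma=3,\ z=-1).
\end{equation}
The \emph{code} of the circuit is the integer $\sum_e(\gamma_e+4\pi(e))(4m)^e<(4m)^m$. For given $m$, the code determines the circuit.

\begin{lemma}\label{code}
In one fixed format there are instances of the Table Problem, indexed by $m$ and by rationals $\theta\in[0,(4m)^m]$, that are solvable over $\F$ exactly when $\theta$ is the code of a circuit of size $m$ solvable over $\F$. They have $m$ rows, their bounds depend only on $m$, and the coefficients of $P$ are polynomials of bounded degree in $m$ and $\theta$.
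\end{lemma}

\begin{proof}
Take columns $z,z',z''$ bounded by $1$, and columns $e,e',y,y',\gamma,\pi$ bounded by $(4m)^m$. Let $P=0$ say that~\eqref{gate} holds and that
$$(e'=e+1,\ y=\gamma+4\pi+4my')\quad\text{or}\quad(e=m-1,\ e'=0,\ y=\gamma+4\pi,\ y'=\theta).$$
Compare $(e,y,z,z')$ with $(e',y',z',z'')$, and $(e,z)$ with $(\pi,z)$.

In a solution, Example~\ref{counter} shows that the rows are indexed by $e=0,\ldots,m-1$. The first comparison then gives $y'_e=y_{e+1}$, $z'_e=z_{e+1}$ and $z''_e=z_{e+2}$, with indices modulo $m$. The second says that $e\mapsto\pi_e$ is a permutation with $z_{\pi_e}=z_e$. Finally,
$$\theta=y_0=\sum_e(\gamma_e+4\pi_e)(4m)^e.$$
Conversely, a solution of a circuit with code $\theta$ defines a table by these same formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fields}]
From the constant $-1$, products and averages give $1$ and $0$. They give any number $a/2^b$ with integer $|a|<2^b$ in $b$ further steps. Monomials are products, and a sum divided by a power of two is a balanced tree of averages, padded with zeros. So polynomially many such operations compute a positive multiple of each $P_j(\xi)$, with all intermediate values in $\F\cap[-1,1]$ whenever the $\xi_i$ are. One more averaging condition says that the result is zero.

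Give each of these conditions three consecutive positions for its variables. Label the first position as in~\eqref{gate} and the other two by $0$. Let the cycles of $\pi$ be the sets of positions occupied by the same variable. This circuit is solvable over $\F$ exactly when the $P_j$ have a common zero in $(\F\cap[-1,1])^\nu$. Apply Lemma~\ref{code} and Theorem~\ref{reduction}. The order $N=c_1m+c_2$ is polynomially bounded, so the zeros can be written out.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
It is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$; see~\cite{AAM}. An affine change of variables and Theorem~\ref{fields} give hardness. For membership, a list $\Lambda$ of length $n$ is realizable exactly when there are matrices $A_1\ge0,A_2,\ldots,A_n$ with $A_{k+1}=A_1A_k$ and $\tr A_k=s_k(\Lambda)$.
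\end{proof}

\subsubsection*{\underline{The size of a description}}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Fix a large $m$, and let $n=c_1m+c_2$. Lemma~\ref{code} and Theorem~\ref{reduction}(b) give a polynomial curve $\Lambda(\theta)$ in $\R^r$, of degree at most a constant $D'$. For rational $\theta\in[0,(4m)^m]$, we have $\Lambda(\theta)\in\Pi_{r,n}$ exactly when $\theta$ is the code of a solvable circuit. There are finitely many such codes. There are at least $m!$, since every circuit with all labels $0$ is solvable.

Let $\theta_0$ be one of these codes. It is a root of some polynomial $G_i(\Lambda(\theta))$ that is not identically zero. Otherwise all the signs would be constant near $\theta_0$, and all slightly larger rationals would be codes too. Hence $D'\sum_i\deg G_i\ge m!$. Since $n$ is linear in $m$, the result follows.
\end{proof}

\section{The RNIEP over the rationals}

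We finish with the questions left open in~\cite{BC}.

\subsubsection*{\underline{Rational realizations}}

\begin{corollary}\label{algebraic}
For every real algebraic number $\alpha$ there is an integer list, with at most $r$ nonzero entries, that is realizable over $\F$ if and only if $\alpha\in\F$. In particular, there is a nonnegative matrix with integer eigenvalues whose characteristic polynomial is not that of any rational nonnegative matrix.
\end{corollary}

\begin{proof}
Isolate $\alpha$ from the other roots of its minimal polynomial in an interval with rational ends. Map this interval affinely onto $[-1,1]$ and apply Theorem~\ref{fields}. For the last assertion take $\alpha=\sqrt2$.
\end{proof}

\begin{corollary}
Realizability over $\Q$ of integer lists with at most $r$ nonzero entries is decidable if and only if Hilbert's tenth problem over $\Q$ is decidable.
\end{corollary}

\begin{proof}
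Nonnegative rationals are the sums of four rational squares, so realizability over $\Q$ is a Diophantine condition. For the converse we use the familiar device of excluding a zero denominator with a conic. Given an integer polynomial $P(\xi)$, consider
$$b^{\deg P}P(a/b)=0,\qquad b^2+2y^2=1,$$
with all variables in $[-1,1]$. A rational solution has $b\ne0$, so it gives a rational zero of $P$. Rational points are dense on the conic, so a rational zero $\xi$ gives a solution with $b$ small and $a=b\xi$. Apply Theorem~\ref{fields}.
\end{proof}

A negative solution of Hilbert's tenth problem over $\Q$ is announced in the preprint~\cite{OA}. It would make this realizability problem undecidable. No result of the present paper depends on it.

\subsubsection*{\underline{The complexity of Perfect's criterion}}

The criterion called Perfect-$2^+$ in~\cite{BC} can be stated as follows. There is a nonnegative matrix whose spectrum consists of the nonnegative entries of the list, and the negative entries can be distributed among its diagonal positions so that each diagonal entry, plus the numbers assigned to it, is nonnegative.

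\begin{corollary}
The RNIEP for rational lists, and the problem of deciding whether a rational list satisfies the Perfect-$2^+$ criterion, are both $\ER$-complete. So neither is in NP unless $\mathrm{NP}=\ER$.
\end{corollary}

\begin{proof}
The first problem is covered by Theorem~\ref{main}(ii) and its proof. The second is in $\ER$, since the distribution can be described by variables with values $0$ and $1$.

For hardness, let $\Lambda$ have length $n$ and let $b>\max_i|\lambda_i|$ be an integer. Form the list consisting of $\lambda_1+b,\ldots,\lambda_n+b$ and $n$ copies of $-b$. A nonnegative matrix with spectrum $(\lambda_i+b)$ has spectral radius less than $2b$, so its diagonal entries are less than $2b$. Each position must therefore receive exactly one copy of $-b$. The criterion thus holds exactly when some such matrix $A$ has $A-bI\ge0$, that is, when $\Lambda$ is realizable.
\end{proof}

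\subsubsection*{\underline{Discussion}}

Symmetric matrices behave quite differently. Johnson, Laffey and Loewy~\cite{JLL} proved that a symmetric nonnegative matrix of rank $r$ has the same nonzero spectrum as one of order at most $r(r+1)/2$. For fixed $r$, symmetric realizability of $\Lambda^{(n)}$ is therefore governed by finitely many fixed semialgebraic sets, and for rational $\Lambda$ it is decidable in polynomial time. Our proof says nothing about the symmetric problem for lists with unboundedly many nonzero entries. Nor does it come close to answering the following question.
\begin{quote}\em
What is the least $r$ for which the number of zeros needed by $r$ integers cannot be computed in polynomial time?
\end{quote}

\end{document}
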